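\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\gap}{gap}

\title{The optimal classical-quantum gap for random correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva proved that the classical norm of an $n\times n$ bi-orthogonally invariant random matrix with flat spectrum typically exceeds its quantum norm by a factor of at least $\sqrt{16/15}-o(1)$. We show that the best possible factor is $n/\E\|O\|_{\infty\to1}$, for $O$ a Haar orthogonal matrix, and that it lies between $1.0328$ and $1.0329$ for large $n$. This factor is valid whenever the effective rank is much larger than $\log n$. For flat spectra we give a variational formula for the classical norm to first order: some asymptotically optimal Bell inequality has the same singular vectors as the correlation. At low rank the gap is much wider. If the rank and the effective rank are both much larger than $n^{1/(m+2)}$ and much smaller than $n^{1/m}$, with $m$ odd, the ratio of the two norms converges to a constant $K_m$. These constants start at $\pi/2$ and tend to Grothendieck's constant.
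\end{abstract}

\maketitle

\section{Introduction}

Two distant observers who measure an entangled state can obtain statistics that no local hidden variable model reproduces. It is natural to ask how common this is, and how large the discrepancy is in a typical instance.

Suppose each observer has $n$ measurements with outcomes $\pm1$. The set $\cC$ of \emph{classical} correlation matrices is the convex hull of the matrices $xy^t$ with $x,y\in\{\pm1\}^n$. By Tsirelson's theorem \cite{Tsi}, the set $\cQ$ of \emph{quantum} ones consists of the matrices $(\langle u_i,v_j\rangle)_{i,j}$ with $u_i,v_j$ unit vectors. These sets are the unit balls of two norms, $\|\cdot\|_\pi$ and $\gamma_2$. The ratio
\[ \gap(T)=\|T\|_\pi/\gamma_2(T) \]
measures how far $\cQ$ extends beyond $\cC$ in the direction $T$. It is at least $1$, and its supremum over all $n$ and $T$ is the real Grothendieck constant $K_G$.

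Random Bell inequalities were studied in \cite{Amb}, and correlations built from random unit vectors in \cite{GJPV}. Our starting point is the work of Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV} on \emph{bi-orthogonally invariant} matrices, whose law is preserved by left and right orthogonal multiplication. Define the \emph{effective rank} $\er(T)=\|T\|_1/\|T\|_\infty\le\rk(T)$, the ratio of trace norm to operator norm. Call $T$ \emph{flat} if $\er(T)\ge n/r$ with high probability, for a constant $r$. The main theorem of \cite{GLPV} says that a flat bi-orthogonally invariant $T$ satisfies, with high probability,
\[ \gap(T)\ge\sqrt{16/15}-o(1),\qquad\text{where }\sqrt{16/15}=1.032795\ldots \]
Its proof tests $T=U\Sigma V^t$ against the Bell functional $UV^t$, whose classical value is at most $(\sqrt{15/16}+o(1))n$. The authors ask whether this last estimate is tight, as their numerics suggested, and whether $UV^t$ is the best functional.

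We know of no later improvement of this theorem. Recent work on spin glasses gives the limiting classical value of a Gaussian Bell functional \cite{CIM,CS} and the ground state energy of orthogonally invariant symmetric models \cite{OAI}. These results concern one given functional, whereas an upper bound on $\|T\|_\pi$ must handle every functional chosen after seeing $T$. A membership problem of the latter kind is solved in \cite{Han} for a different ensemble, the uniform measure on the elliptope.

\subsection{Overview of the results}

All limits are taken as $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$. For random quantities, $a_n\ll b_n$ means that $a_n/b_n\to0$ in probability. The classical value of a Bell functional $A$ is
\[ \|A\|_\epsilon=\|A\|_{\infty\to1}=\max\{\langle x,Ay\rangle: x,y\in[-1,1]^n\}. \]
Throughout, $O,U,V$ are independent Haar orthogonal matrices, and $\kappa_n=\E\|O\|_\epsilon/n$.

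\begin{theorem}\label{th:gap}
Let $T$ be bi-orthogonally invariant with $\er(T)\gg\log n$. Then, with high probability,
\[ \gap(T)\ge 1/\kappa_n-o(1). \]
Equality holds up to $o(1)$ for $T=O$. Moreover $1.0328<1/\kappa_n<1.0329$ for all large $n$.
\end{theorem}

Thus $\sqrt{16/15}$ is not optimal, but no constant valid for all flat ensembles exceeds $1.0329$. The effective rank required drops from order $n$ to just above $\log n$, and Section \ref{sec:cons} shows that this scale cannot be lowered.

The optimality statement follows from a formula valid for every flat spectrum. For diagonal matrices $D$ and $\Sigma$, set
\[ e_n(D)=\E\|UDV^t\|_\epsilon,\qquad e_n^*(\Sigma)=\max_{D\ne0\ \mathrm{diagonal}}\frac{\Tr(\Sigma D)}{e_n(D)}. \]

\begin{theorem}\label{th:flat}
Let $T$ be bi-orthogonally invariant and flat, and let $\Sigma$ be its diagonal matrix of singular values. Then, with high probability, $\|T\|_\pi=(1+o(1))\,e_n^*(\Sigma)$.
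\end{theorem}

So functionals of the form $UDV^t$ are asymptotically optimal. The choice $D=I$ need not be: for Gaussian matrices we obtain $\gap(T)>1.04$ (Corollary \ref{cor:gauss}). Both questions of \cite{GLPV} therefore have negative answers.

At low rank, other functionals take over. For odd measurable $f,g:\R^k\to[-1,1]$, let $b_j(f,g)$ be the inner product, in Gaussian $L^2$, of their Hermite components of degree $j$. For odd $m$, let $\mathcal B_m$ be the closed convex hull of the vectors $(b_1,b_3,\dots,b_m)$ obtained from all $k,f,g$, and define
\[ 1/K_m=\max\{c:(c,0,\dots,0)\in\mathcal B_m\}. \]
We shall check that $\pi/2=K_1\le K_3\le\cdots$ and that $K_m\to K_G$.

\begin{theorem}\label{th:low}
Let $T$ be bi-orthogonally invariant with $\er(T)\gg\log n$, and fix an odd $m\ge1$. The following hold with high probability.
\begin{enumerate}
\item[(i)] If $\rk(T)\ll n^{1/m}$, then $\gap(T)\ge K_m-o(1)$.
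\item[(ii)] If $\er(T)\gg n^{1/(m+2)}$, then $\gap(T)\le K_m+o(1)$.
\item[(iii)] If $\log\rk(T)\ll\log n$, then $\gap(T)=K_G-o(1)$.
\end{enumerate}
\end{theorem}

For example, a random partial isometry of rank $k$ has gap about $1.033$ when $k=n$. Its gap tends to $\pi/2$ when $n^{1/3}\ll k\ll n$, to $K_3$ when $n^{1/5}\ll k\ll n^{1/3}$, and so on. When $\log n\ll k=n^{o(1)}$, it is asymptotically as non-classical as any matrix can be. We do not determine the gap at the transition ranks $k\asymp n^{1/m}$, $m\ge3$, and we do not prove that $\kappa_n$ converges.

Several of our tools come from elsewhere. Section \ref{sec:haar} concerns a bipartite form of the random orthogonal model; for its symmetric form, locally optimal states were counted in \cite{PP} and second moments were used in \cite{BS}. Section \ref{sec:flat} adapts Chatterjee's proof of disorder chaos \cite{Cha} and Lata{\l}a's interpolation argument \cite[Section 1.4]{Tal}, and combines them with Stein's analytic continuation of semigroups \cite{Ste}. The $K_m$ are truncated versions of the descriptions of $K_G$ due to Raghavendra and Steurer \cite{RS} and to Naor and Regev \cite{NR}, and the convergence $K_m\to K_G$ is essentially theirs. What we add is that they are the limiting gaps of random matrices.

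\subsection{The norms involved}

We write $\|\cdot\|_p$ for Schatten norms, $|\cdot|_p$ for $\ell_p$ norms of vectors, $|\cdot|=|\cdot|_2$, and $\langle A,B\rangle=\Tr(AB^t)$. The norm $\|\cdot\|_\pi$ is dual to $\|\cdot\|_\epsilon$. We have $\|A\|_\epsilon\le n\|A\|_\infty$, and elements of $\cC$ have trace norm at most $n$.

The norm $\gamma_2(A)$ is the infimum of $\max_i|X_i|\max_j|Y_j|$ over factorizations $A=XY^t$, where $X_i,Y_j$ denote rows. Hence $\gamma_2(A)\ge\|A\|_1/n$. Also, $\gamma_2(A)$ is at most the largest Euclidean norm of a row of $A$, and likewise for columns. Tensoring factorizations shows that $\gamma_2$ is submultiplicative for the entrywise product $\circ$.

A bi-orthogonally invariant matrix has the law of $U\Sigma V^t$, with $\Sigma\ge0$ diagonal and independent of $(U,V)$. By conditioning, it suffices to prove our theorems for deterministic sequences $\Sigma$. The letters $C,c$ denote positive constants independent of $n$.

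\subsection{Some standard estimates}

The following facts can be found in \cite{AS}; for (iii) see also the appendix of \cite{MM}.

\begin{lemma}\label{lem:conc}
Let $\theta$ be uniform on $S^{n-1}$.
\begin{enumerate}
\item[(i)] If $f$ is $1$-Lipschitz, then $\P(f(\theta)>\E f(\theta)+t)\le Ce^{-cnt^2}$. In particular, for fixed $q>2$, we have $|\theta|_q\le C_qn^{1/q-1/2}$ with probability $1-o(1/n)$.
\item[(ii)] $\P(|\theta_1|\ge b)\le(1-b^2)^{(n-1)/2}$ for $b\in[0,1]$. For fixed $b<1$ this is sharp up to a factor $e^{o(n)}$.
\item[(iii)] $\P\big(\big|\|UDV^t\|_\epsilon-e_n(D)\big|>tn\|D\|_\infty\big)\le Ce^{-cnt^2}$.
\end{enumerate}
\end{lemma}

Item (iii) is concentration on $SO(n)^2$. It holds on $O(n)^2$ because changing the sign of a row of $U$ or $V$ leaves the norm unchanged.

Throughout, $G$ is an $n\times n$ matrix with independent $N(0,1/n)$ entries. We write $G=USV^t$, where $S$ is independent of $(U,V)$ and has increasing diagonal. The empirical law of the $S_{kk}$ tends to the density $\sqrt{4-s^2}/\pi$ on $[0,2]$, and $\|G\|_\infty\to2$ in probability. The moments of $\|G\|_\infty$ are bounded in $n$, and $\P(\|G\|_\infty>3)\le e^{-cn}$ (see \cite{AS}). If $\omega:[0,1]\to[0,2]$ is the quantile function of this density, it follows that
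\begin{equation}\label{eq:quant}
\max_k|S_{kk}-\omega(k/n)|\to0\quad\text{in }L^q\text{ for every }q<\infty.
\end{equation}

\section{Quantum norm of a matrix of large effective rank}

We use the factorization of \cite{GLPV}, but apply concentration to the row norms rather than to their squares.

\begin{proposition}\label{prop:q}
If $\er(\Sigma)\gg\log n$, then with high probability all rows of $U\sqrt\Sigma$ and $V\sqrt\Sigma$ have squared norm at most $(1+o(1))\|\Sigma\|_1/n$. Consequently $\gamma_2(U\Sigma V^t)=(1+o(1))\|\Sigma\|_1/n$.
\end{proposition}

\begin{proof}
The function $\theta\mapsto|\sqrt\Sigma\,\theta|$ is $\|\Sigma\|_\infty^{1/2}$-Lipschitz and has mean at most $(\|\Sigma\|_1/n)^{1/2}$. By Lemma \ref{lem:conc}(i) and a union bound, with high probability all $2n$ rows have norm at most
\[ (\|\Sigma\|_1/n)^{1/2}\Big(1+C\sqrt{\log n/\er(\Sigma)}\Big). \]
The lower bound on $\gamma_2$ holds for every matrix.
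\end{proof}

\section{Classical value of a random orthogonal matrix}\label{sec:haar}

\begin{proposition}\label{prop:kappa}
We have $0.96815\le\liminf\kappa_n\le\limsup\kappa_n\le0.96824<\sqrt{15/16}$.
\end{proposition}

\begin{proof}
Put $f(b)=\frac12\log(1-b^2)$ and $s(b)=\log4+f(b)$. Let $Z_b$ count the pairs of sign vectors with $\langle x,Oy\rangle\ge bn$. By Lemma \ref{lem:conc}(ii), $\E Z_b=e^{ns(b)+o(n)}$.

\emph{Upper bound.} Since $s(0.9683)<0$, it suffices to exclude maximizing pairs for which $b=\langle x,Oy\rangle/n$ lies in $[0.96824,0.9683]$. A maximizing pair satisfies
\begin{equation}\label{eq:local}
x_i(Oy)_i\ge0\quad\text{and}\quad y_i(O^tx)_i\ge0\quad\text{for all }i.
\end{equation}
To estimate the probability of this for a fixed pair, take $x=y=(1,\dots,1)$. Write $Oy=bx+\sqrt{1-b^2}\,\xi$ and $O^tx=by+\sqrt{1-b^2}\,\zeta$. The law of $O$ is invariant under left and right multiplication by orthogonal matrices fixing $x$. So, given $b$, the vectors $\xi,\zeta$ are independent and uniform on the sphere of radius $\sqrt n$ in $x^\perp$. In our range of $b$, condition \eqref{eq:local} forces all their coordinates to be at least $-3.88$.

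Decompose a standard Gaussian vector as $g=\bar gx+g^\perp$, and realize $\xi$ as $\sqrt n\,g^\perp/|g^\perp|$. The event $\{|\bar g|\le0.02,\ |g^\perp|\le\sqrt n\}$ is independent of $\xi$ and has probability at least $1/3$ for large $n$. Therefore
\[ \P(\min_i\xi_i\ge-3.88)\le3\,\P(\min_ig_i\ge-3.9)\le3\exp(-4.7\cdot10^{-5}n), \]
where we used $\P(g_1>t)\ge\frac{t}{1+t^2}e^{-t^2/2}/\sqrt{2\pi}$. Now $s(0.96824)<9.1\cdot10^{-5}<2\cdot4.7\cdot10^{-5}$, so the expected number of pairs to be excluded tends to $0$. As $\|O\|_\epsilon\le n$, the bound on $\kappa_n$ follows.

\emph{Lower bound.} In this part $c=0.96815$, so that $s(c)>0.00148$. We show that $\E Z_c^2\le e^{o(n)}(\E Z_c)^2$. This gives $\P(\|O\|_\epsilon\ge cn)\ge e^{-o(n)}$, and Lemma \ref{lem:conc}(iii) then implies $\liminf\kappa_n\ge c$.

Consider pairs $(x,y),(x',y')$ at Hamming distances $\alpha_1n$ and $\alpha_2n$ in the two components, and put $\alpha=(\alpha_1+\alpha_2)/2$. There are at most $4^ne^{2n\mathsf h(\alpha)}$ such choices, where $\mathsf h$ is the binary entropy in natural units. The vectors $x\pm x'$ are orthogonal, as are $y\pm y'$. If both pairs are counted by $Z_c$, adding the two inequalities gives, in suitable fixed orthonormal bases,
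\[ c\le\sqrt{(1-\alpha_1)(1-\alpha_2)}\,O_{11}+\sqrt{\alpha_1\alpha_2}\,O_{22}\le(1-\alpha)|O_{11}|+\alpha|O_{22}|. \]
Apply Lemma \ref{lem:conc}(ii) to the first column, and then conditionally to the second. It shows that $-f(O_{11})-f(O_{22})$ is stochastically dominated by a sum of two independent exponential variables of rate $n-2$. So the displayed event has probability at most $Cne^{nF(\alpha)}$, where
\[ F(\alpha)=\max\{f(b)+f(b'): b,b'\in[0,1),\ (1-\alpha)b+\alpha b'\ge c\}\ge2f(c). \]
It remains to check that $\Psi(\alpha)=2\mathsf h(\alpha)-\log4+F(\alpha)-2f(c)\le0$. By symmetry we may assume $\alpha\le1/2$.

Suppose first that $\alpha\ge0.03$. The constraint gives $(1-\alpha)(1-b^2)+\alpha(1-b'^2)\le1-c^2$. By the arithmetic-geometric mean inequality, with $q=1-2\alpha$,
\[ \Psi(\alpha)\le2\mathsf h(\alpha)-\log4-\tfrac12\log(1-q^2)=\sum_{k\ge1}\frac{2k-3}{2k(2k-1)}\,q^{2k}. \]
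The sum divided by $q^2$ increases with $q$, and at $\alpha=0.03$ the sum is less than $-0.04$. So $\Psi\le0$ in this range.

Suppose now that $\alpha\le0.03$. Put $v=\alpha/(1-\alpha)\le0.031$ and $\lambda=c/(1-c^2)$. The constraint reads $b-c\ge v(c-b')$. Since $f(b)\le f(c)-\lambda(b-c)$ and $f(b')\le-b'^2/2$, we get $F(\alpha)\le f(c)-\lambda cv+\lambda^2v^2/2$. Here $\lambda c>14.95$ and $\lambda^2/2<120$. Using $\mathsf h(\alpha)\le v\log(1/v)+v$, we obtain
\[ \Psi(\alpha)\le-s(c)+v\,\big[2\log(1/v)-12.95+120v\big]. \]
The bracket is convex and is negative at $0.002$ and at $0.031$, hence in between. For $v\le0.002$ the last term is at most $v(2\log(1/v)-12.71)\le2e^{-7.355}<0.0013<s(c)$.
\end{proof}

\section{Classical norm of a matrix with flat spectrum}\label{sec:flat}

\subsection{Lower bound} This half needs no assumption on the spectrum.

\begin{proposition}\label{prop:lower}
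With high probability, $\|U\Sigma V^t\|_\pi\ge(1-o(1))e_n^*(\Sigma)$. Moreover $e_n^*(\Sigma)\ge\|\Sigma\|_1/(n\kappa_n)$, with equality for $\Sigma=I$.
\end{proposition}

\begin{proof}
The norm $e_n$ is invariant under permutations and sign changes of the diagonal. Averaging over signs, and then separately over permutations, gives
\[ e_n(D)\ge\|D\|_\infty(\E|\theta|_1)^2\ge\tfrac2\pi n\|D\|_\infty\qquad\text{and}\qquad e_n(D)\ge\kappa_n\Tr D. \]
By the first inequality and Lemma \ref{lem:conc}(iii), $\|UDV^t\|_\epsilon=(1+o(1))e_n(D)$ with high probability. Testing against $UDV^t$, with $D$ optimal for $e_n^*(\Sigma)$, proves the first claim. The second claim follows from the choice $D=I$ and the second inequality.
\end{proof}

\subsection{An almost equivariant classical strategy}

For the upper bound we must construct hidden variable models. Given a matrix-valued function $M$ on $\R^{n\times n}$, let
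\[ \Pi M(A)=\E\big[U^tM(UAV^t)V\big]. \]
This is the projection onto the equivariant functions, those with $M(WAW'^t)=WM(A)W'^t$ for all orthogonal $W,W'$. An example is $p(G)=Up(S)V^t$, for an odd polynomial $p$. Although $\cC$ has only finitely many symmetries, it contains nearly optimal responses to $p(G)$ which are almost equivariant.

\begin{proposition}\label{prop:key}
Fix an odd polynomial $p$ and $\eta>0$. There are measurable maps $M_n:\R^{n\times n}\to\cC$ such that
\[ \E\langle M_n(G),p(G)\rangle\ge\E\|p(G)\|_\epsilon-\eta n\quad\text{for large }n,\qquad \E\|M_n(G)-\Pi M_n(G)\|_1=o(n). \]
\end{proposition}

We shall sample $(x,y)$ from a Gibbs measure attached to a noisy copy of $G$. Equivariance is first proved for strong noise, and then carried to weak noise by analytic continuation. This requires a Hamiltonian with bounded derivatives in the entries of $G$, which we now build.

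Write $p(s)=\sum_{j=1}^dp_js^j$ and $\bG=\left(\begin{smallmatrix}0&G\\G^t&0\end{smallmatrix}\right)$. For $u_0=(x,y)\in[-1,1]^{2n}$ we have $\langle x,p(G)y\rangle=\frac12\langle u_0,p(\bG)u_0\rangle$. For $\sigma=(u_0,\dots,u_d)$ with $u_j\in\R^{2n}$, set
\[ w_j=\bG u_{j-1}-u_j,\qquad h(\sigma)=\frac12\sum_{j=1}^dp_j\langle u_0,u_j\rangle,\qquad H_0(\sigma)=h(\sigma)-\Lambda\sum_{j=1}^d|w_j|^2. \]
Let $\cE=\{\|G\|_\infty\le3\}$. Its complement contributes $o(1)$ to the mean of any quantity bounded by $Cn(1+\|G\|_\infty)^C$, a fact we use freely. Since $\bG^ju_0-u_j=\sum_{l\le j}\bG^{j-l}w_l$, on $\cE$ we have $|h(\sigma)-\langle x,p(G)y\rangle|\le C\sqrt n\sum_j|w_j|$. We can therefore fix $\Lambda=\Lambda(p,\eta)$ so that
\begin{equation}\label{eq:H0}
H_0(\sigma)\le\langle x,p(G)y\rangle+\eta n\quad\text{on }\cE.
\end{equation}
For an integer $B\ge1$, let $\Omega$ be the finite set of those $\sigma\in[-1,1]^{2n}\times[-B,B]^{2nd}$ whose coordinates are multiples of $1/B$.

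\begin{lemma}\label{lem:box}
There is $B$, independent of $n$, such that $\E\max_\Omega H_0\ge\E\|p(G)\|_\epsilon-\eta n$ for large $n$.
\end{lemma}

\begin{proof}
We may replace $G$ by its nearest point in the convex set $\cE$. This projection is equivariant and $1$-Lipschitz for $\|\cdot\|_2$. Put $R=3^d\sqrt2$. When all $|u_j|\le R\sqrt n$, the function $H_0$ is $C\sqrt n$-Lipschitz in $\sigma$ and $Cn$-Lipschitz in $G$. In this proof $C$ depends only on $p$ and $\Lambda$.

Fix a small $\delta>0$ and put $B_0=R\sqrt{d/\delta}$. Let $I$ range over the subsets of $\{1,\dots,2n\}$ with $\lceil\delta n\rceil$ elements in each half. Let $F_I$ be the maximum of $H_0$ over the $\sigma$ such that $u_0\in[-1,1]^{2n}$ vanishes on $I$, all $|u_j|\le R\sqrt n$, and $|u_{j,i}|\le B_0$ for $i\notin I$.

Take $u_0$ optimal for $\|p(G)\|_\epsilon$ and $u_j=\bG^ju_0$, so that $H_0(\sigma)=\|p(G)\|_\epsilon$. At most $\delta n$ indices $i$ have $\max_j|u_{j,i}|>B_0$. Choose $I$ containing them and set $u_0$ to zero on $I$. This shows that $\max_IF_I\ge\|p(G)\|_\epsilon-C\sqrt\delta\,n$. The $F_I$ have a common law, and by Gaussian concentration they are subgaussian about their mean with variance parameter $Cn$. There are at most $e^{Cn\delta\log(1/\delta)}$ of them. So for any fixed $I$,
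\[ \E F_I\ge\E\|p(G)\|_\epsilon-Cn\sqrt{\delta\log(1/\delta)}. \]

Let $\sigma$ attain $F_I$. Let $W$, independent of $G$, act as a Haar orthogonal matrix on each half of $I$ and as the identity elsewhere. Passing from $(\sigma,\bG)$ to $(W\sigma,W\bG W^t)$ preserves $u_0$, the value of $H_0$ and the law of the matrix. Moreover $\E\sum_{i\in I}(Wu_j)_i^4\le3R^4n/\delta$. For $B\ge B_0$, truncate the coordinates of $W\sigma$ at $\pm B$ and round them toward zero to multiples of $1/B$. Since $(|a|-B)_+^2\le a^4/B^2$, the mean displacement is at most $C\sqrt{n/\delta}/B$. Thus $\E\max_\Omega H_0\ge\E F_I-Cn/(B\sqrt\delta)$. Choose $\delta$ small and then $B$ large.
\end{proof}

Fix this $B$, and then $\beta$ such that $\log|\Omega|\le\beta\eta n$. Let $\chi:\R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. For $L>0$ put $\psi(a)=\int_0^a2b\,\chi(b/L)\,db$. This even function and all its derivatives are bounded. It satisfies $0\le\psi(a)\le a^2$ and $|\psi'(a)|\le2|a|$, and $\psi(a)=a^2$ for $|a|\le L$. Define
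\[ H(\sigma)=h(\sigma)-\Lambda\sum_{j,i}\psi(w_{j,i})\ge H_0(\sigma). \]
Let $\mu=\mu_G$ be the probability measure on $\Omega$ proportional to $e^{\beta H}$, with averages written $\mu[\cdot]$. As its entropy is at most $\log|\Omega|$,
\begin{equation}\label{eq:gibbs}
\mu[H]\ge\max_\Omega H_0-\eta n.
\end{equation}

\begin{lemma}\label{lem:cut}
There is $L$, independent of $n$, such that $\E\mu[H-H_0]\le\eta n$ for large $n$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $L$. On $\cE$ we have $\sum_j|w_j|^2\le C_1n$. So at most $\delta n$ indices $i$ have $\max_j|w_{j,i}|>L$, where $\delta=C_1/L^2$. For large $L$ there are at most $e^{\sqrt\delta n}$ sets $I\subset\{1,\dots,2n\}$ with $|I|\le\delta n$. For each of them put
\[ Y_I(\sigma)=\sum_{j=1}^d\sum_{i\in I}\Big(\sum_{l\notin I}\bG_{il}u_{j-1,l}\Big)^2. \]
On $\cE$ we have $\sum_j\sum_{i\in I}w_{j,i}^2\le2Y_I+C\delta n$, and hence $H-H_0\le C(\max_IY_I+\delta n)$.

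Define $H_I$ like $H$, but with the rows and columns of $\bG$ in $I$ set to zero and the terms $\psi(w_{j,i})$, $i\in I$, omitted. Let $\mu_I$ be its Gibbs measure. On $\cE$, this changes the restriction of $w_j$ to $I^c$ by a vector of norm at most $3B\sqrt{\delta n}$. Using $|\psi'(a)|\le2|a|$ outside $I$ and $0\le\psi(a)\le a^2$ on $I$, we get
\begin{equation}\label{eq:cav}
-C(Y_I+\sqrt\delta\,n)\le H-H_I\le C\sqrt\delta\,n\quad\text{on }\cE.
\end{equation}
The entries of $G$ occurring in $Y_I$ are independent of $\mu_I$. For fixed $\sigma$ and $j$, the inner sums in $Y_I$ are independent centered Gaussians of variance at most $B^2$. With $c=1/(4dB^2)$, H\"older's inequality gives $\E\mu_I[e^{cY_I}]\le2^{\delta n}$. So with high probability $\cE$ holds and $\mu_I[e^{cY_I}]\le e^{3\sqrt\delta n}$ for every $I$.

On this event $\mu_I[Y_I]\le C\sqrt\delta\,n$. By \eqref{eq:cav}, and Jensen's inequality in the denominator,
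\[ \mu[e^{cY_I}]=\frac{\mu_I[e^{cY_I}e^{\beta(H-H_I)}]}{\mu_I[e^{\beta(H-H_I)}]}\le e^{C\sqrt\delta n}. \]
Summing over $I$ and using Jensen's inequality again gives $\mu[\max_IY_I]\le C\sqrt\delta\,n$. Hence $\E\mu[H-H_0]\le Cn/L+o(n)$.
\end{proof}

Fix this $L$. From now on constants may depend on all the parameters chosen so far. Put $M(G)=\mu_G[xy^t]\in\cC$. By \eqref{eq:H0}, \eqref{eq:gibbs} and the two lemmas,
\begin{equation}\label{eq:value}
\E\langle M(G),p(G)\rangle\ge\E\|p(G)\|_\epsilon-4\eta n-o(n).
\end{equation}

\subsection{Effect of noise on the strategy}

Let $P_tF(G)=\E_{G'}F(e^{-t}G+\sqrt{1-e^{-2t}}\,G')$, where $G'$ is an independent copy of $G$. This semigroup multiplies the Hermite component $F^{(k)}$ of degree $k$ by $e^{-kt}$, and it commutes with $\Pi$. Let $G^1,G^2$ be jointly Gaussian copies of $G$ whose corresponding entries have correlation $\rho$. For $F$ with values in a Euclidean space and $\rho=e^{-2t}$,
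\begin{equation}\label{eq:OU}
\E\langle F(G^1),F(G^2)\rangle=\E|P_tF|^2=\sum_ke^{-2kt}\,\E|F^{(k)}|^2.
\end{equation}
In particular this quantity is log-convex in $t$.

Given $G^1,G^2$, sample $\sigma^1,\sigma^3$ from $\mu_{G^1}$ and $\sigma^2,\sigma^4$ from $\mu_{G^2}$, all independently. Write $\E_\rho$ for the overall expectation. The \emph{basic vectors} of a sample are $u_0,\dots,u_d$ and $\psi'(w_1),\dots,\psi'(w_d)$, with $\psi'$ applied coordinatewise. Their coordinates are bounded. Write $z^+,z^-\in\R^n$ for the two halves of $z\in\R^{2n}$. For $a\in\{1,3\}$ and $b\in\{2,4\}$, an \emph{$(a,b)$-overlap} is a number $\langle z^+,\tilde z^+\rangle$ or $\langle z^-,\tilde z^-\rangle$, where $z,\tilde z$ are basic vectors of samples $a,b$ respectively. Let $nQ_{ab}$ be the sum of the squares of all $(a,b)$-overlaps, and put $Q=Q_{12}$.

\begin{lemma}\label{lem:overlap}
There are $\lambda_1>0$ and $\rho_0\in(0,1)$, independent of $n$, such that $\E_{\rho_0}e^{\lambda_1Q}\le C$.
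\end{lemma}

\begin{proof}
Put $\varphi(\rho,\lambda)=\E_\rho e^{\lambda Q}$ for $\lambda\in[0,1]$. The joint law of the basic vectors of a sample is invariant under sign changes of the coordinates. So at $\rho=0$ each overlap has the law of $\sum_{i\le n}\varepsilon_ia_i$, with bounded $a_i$ and uniform signs $\varepsilon_i$ independent of them and of each other. By Hoeffding's and H\"older's inequalities, $\varphi(0,\lambda_0)\le2$ for some constant $\lambda_0\in(0,1]$.

Let $J_a$ be the value at sample $a$ of
\[ \nabla_GH=-\Lambda\sum_j\big(\psi'(w_j^+)\otimes u_{j-1}^-+u_{j-1}^+\otimes\psi'(w_j^-)\big). \]
Let $\nabla_1,\nabla_2$ be the gradients in $G^1,G^2$ with the samples held fixed. Gaussian integration by parts gives $\partial_\rho\E\Phi(G^1,G^2)=\frac1n\E\,\nabla_1\!\cdot\!\nabla_2\Phi$ for smooth $\Phi$ with bounded derivatives. Therefore
\[ \partial_\rho\varphi=\frac1n\E_\rho\, e^{\lambda Q}\Big(\big\langle\lambda\nabla_1Q+\beta(J_1-J_3),\,\lambda\nabla_2Q+\beta(J_2-J_4)\big\rangle+\lambda\nabla_1\!\cdot\!\nabla_2Q\Big). \]
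Let $q$ be a $(1,2)$-overlap. Then $\nabla_1q$ has the form $v\otimes u_j^-$ or $u_j^+\otimes v$, where $u_j$ belongs to sample $1$ and $v$ has bounded coordinates. The same holds for $\nabla_2q$ with sample $2$. Also, $\nabla_1\!\cdot\!\nabla_2q$ is either zero or the product of an overlap with a sum of $n$ terms of the form $\psi''(\cdot)\psi''(\cdot)$. Consequently
\begin{gather*}
|\langle J_a,J_b\rangle|\le CnQ_{ab},\qquad |\langle\nabla_1q,J_b\rangle|\le Cn\sqrt{nQ_{1b}},\qquad |\langle J_a,\nabla_2q\rangle|\le Cn\sqrt{nQ_{a2}},\\
\|\nabla_1q\|_2+\|\nabla_2q\|_2\le Cn,\qquad|\nabla_1\!\cdot\!\nabla_2q|\le Cn\sqrt{nQ}.
\end{gather*}
Since $Q=\frac1n\sum_qq^2$ has boundedly many terms and $|q|\le\sqrt{nQ}$, we obtain
\[ \partial_\rho\varphi\le C\,\E_\rho\, e^{\lambda Q}(1+Q+Q_{14}+Q_{32}+Q_{34}). \]
Each $Q_{ab}$ has the law of $Q$, so $\E_\rho e^{\lambda Q}Q_{ab}\le\E_\rho e^{\lambda Q}Q$ by the rearrangement inequality. Thus $\partial_\rho\varphi\le C_0(\varphi+\partial_\lambda\varphi)$ for some $C_0\ge1$. It follows that $e^{-C_0\rho}\varphi(\rho,\lambda_0-C_0\rho)$ is non-increasing. Take $\rho_0=\lambda_0/(2C_0)$ and $\lambda_1=\lambda_0/2$.
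\end{proof}

Define $t_0$ by $e^{-2t_0}=\rho_0$. A priori we only know that $\|P_tM\|_1\le n$. The next lemma shows that any fixed amount of noise improves the exponent.

\begin{lemma}\label{lem:schatten}
For each fixed $t\in(0,t_0]$ there is $\alpha\in(1,2)$ such that $\E\|P_tM\|_\alpha^\alpha\le C_tn$.
\end{lemma}

\begin{proof}
Put $\hat u=u_0/\sqrt{2n}$ and $F_k(G)=\mu_G[\hat u^{\otimes2k}]$, so that $|F_k|\le1$. By \eqref{eq:OU} and Lemma \ref{lem:overlap}, $\E|P_{t_0}F_k|^2\le\E_{\rho_0}(Q/n)^k\le(Ck/n)^k$ for all $k\ge1$. With $\vartheta=t/t_0$, log-convexity gives
\[ \E|P_tF_k|^2\le(Ck/n)^{\vartheta k}. \]
Fix $G$ and consider the probability measure $\nu=P_t\mu$ on $\Omega$. Let $\ell_1\ge\dots\ge\ell_{2n}$ be the eigenvalues of $\nu[u_0u_0^t]$. Let $N$ project onto the span of the first $k$ eigenvectors, and let $g$ be a standard Gaussian vector in this span. Then
\[ (2k-1)!!\;\nu\big[|N\hat u|^{2k}\big]=\E_g\langle P_tF_k,g^{\otimes2k}\rangle\le|P_tF_k|\,\E|g|^{2k}\le(3k)^k|P_tF_k|. \]
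As $(2k-1)!!\ge(k/e)^k$, we get $k\ell_k/(2n)\le\nu[|N\hat u|^2]\le3e|P_tF_k|^{1/k}$. Hence $\E\ell_k^2\le C(n/k)^{2-\vartheta}$. Choose $\alpha\in(1,2)$ with $\alpha(1-\vartheta/2)<1$. Then $\sum_k\E\ell_k^\alpha\le C_tn$. This suffices, because $P_tM$ is a block of $\nu[u_0u_0^t]$.
\end{proof}

\begin{lemma}\label{lem:strong}
Let $R=M-\Pi M$. For each fixed $t>t_0$, we have $\E\|P_tR\|_2^2=o(n)$.
\end{lemma}

\begin{proof}
Fix $k$. The component $M^{(k)}$ is encoded by the tensor
\[ \Theta_{a,b}=\E\frac{\partial^kM_{a_0b_0}}{\partial G_{a_1b_1}\cdots\partial G_{a_kb_k}},\qquad a,b\in\{1,\dots,n\}^{k+1}, \]
and $\E\|M^{(k)}\|_2^2=|\Theta|^2/(k!\,n^k)$. Under this encoding, $\Pi$ is the orthogonal projection onto the $O(n)\times O(n)$-invariant tensors.

The partial derivatives of $H$ of any fixed positive order are bounded uniformly in $n$, so $|\Theta_{a,b}|\le C_k$. The map $M$ is equivariant under signed permutations of rows and of columns. So $\Theta_{a,b}$ depends only on the two partitions of $\{0,\dots,k\}$ given by the level sets of $a$ and of $b$, and it vanishes unless all blocks have even size.

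For two partitions $\mathsf p,\mathsf q$ into pairs, let $\Theta_{\mathsf p,\mathsf q}$ be the corresponding value. Let $\delta_{\mathsf p}(a)$ be the indicator that $a$ is constant on each pair of $\mathsf p$. The tensor $\Theta'=\sum_{\mathsf p,\mathsf q}\Theta_{\mathsf p,\mathsf q}\,\delta_{\mathsf p}\otimes\delta_{\mathsf q}$ is $O(n)\times O(n)$-invariant. The entries of $\Theta-\Theta'$ are bounded. They vanish unless both partitions have even blocks and one of them is not a pairing, in which case there are at most $k$ blocks in total. Thus $|\Theta-\Theta'|^2\le C_kn^k$, and $\E\|R^{(k)}\|_2^2\le C_k$.

By \eqref{eq:OU} and Lemma \ref{lem:overlap}, we also have $\E\|P_{t_0}R\|_2^2\le\E\|P_{t_0}M\|_2^2\le n\E_{\rho_0}Q\le Cn$. So for every $k_0$,
\[ \E\|P_tR\|_2^2\le\sum_{k\le k_0}C_k+Cne^{-2k_0(t-t_0)}. \]
Divide by $n$, let $n\to\infty$, and then let $k_0\to\infty$.
\end{proof}

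\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $M_n=P_{2t}M$ for a small fixed $t\in(0,t_0]$. It has values in $\cC$. For $\tilde G=e^{-2t}G+\sqrt{1-e^{-4t}}\,G'$ we have $\E\|p(\tilde G)-p(G)\|_\infty\le C\sqrt t$. So replacing $M$ by $M_n$ in \eqref{eq:value} costs at most $C\sqrt t\,n\le\eta n$. After renaming $\eta$, this is the first assertion.

Let $\alpha$ be given by Lemma \ref{lem:schatten}, and write $1/\alpha=1-\upsilon/2$ with $\upsilon\in(0,1)$. Denote by $L^\alpha(S_\alpha)$ the space with norm $(\E\|F\|_\alpha^\alpha)^{1/\alpha}$. It is the complex interpolation space of parameter $\upsilon$ between $L^1(S_1)$ and $L^2(S_2)$. The operator $P_z$ is a contraction of the former for real $z\ge0$, and of the latter for $\operatorname{Re}z\ge0$. For $s>0$ and $|\phi|<\pi/2$, apply Stein's interpolation theorem to $\zeta\mapsto P_{s\exp(i\phi\zeta)}$ on $0\le\operatorname{Re}\zeta\le1$, as in \cite[Chapter III]{Ste}. It shows that $P_z$ is a contraction of $L^\alpha(S_\alpha)$ in the sector $|\arg z|<\upsilon\pi/2$.

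Choose $A_n(G)$ with $\|A_n\|_\infty\le1$ and $\langle A_n,P_{2t}R\rangle=\|P_{2t}R\|_1$. The functions
\[ f_n(z)=\frac1n\E\Tr(A_n^tP_{t+z}R) \]
are holomorphic in the sector. There they satisfy $|f_n(z)|\le(\frac1n\E\|P_tR\|_\alpha^\alpha)^{1/\alpha}\le C$, by Lemma \ref{lem:schatten} and because $\Pi$ is a contraction of $L^\alpha(S_\alpha)$. By Lemma \ref{lem:strong}, $f_n(z)\to0$ for real $z>t_0$. Vitali's theorem gives $f_n\to0$ throughout the sector. At $z=t$ this is the second assertion.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Fix $r$. If $\Delta\ge0$ is diagonal, $\|\Delta\|_\infty\le r$ and $e_n^*(\Delta)\le1$, then $\|U\Delta V^t\|_\pi\le1+o(1)$ with high probability.
\end{proposition}

\begin{proof}
\emph{Step 1: approximation in trace norm.} For diagonal $\Xi$, let $d_n(\Xi)$ be the expected trace norm distance from $U\Xi V^t$ to $\cC$. We claim that $d_n(\Delta)=o(n)$.

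The function $d_n$ is convex, $1$-Lipschitz for $\|\cdot\|_1$, and invariant under permutations and sign changes of the diagonal. Its conjugate $d_n^*(D)=\sup_\Xi(\Tr(\Xi D)-d_n(\Xi))$ has the same invariance, so it is monotone in the absolute values of the entries. Order $\Delta$ increasingly. By convex duality and rearrangement,
\[ d_n(\Delta)=\Tr(\Delta D)-d_n^*(D) \]
for some $D$ with $0\le D_{11}\le\dots\le D_{nn}\le1$.

Fix $\eta>0$. View the diagonal of $D$ as a step function on $(0,1]$, extended by zero to the left. Let $g_n(s)$ be its average over $[s-\eta,s]$, and put $D'=\operatorname{diag}(g_n(k/n))$. Then $0\le D'\le D$ and $\Tr(D-D')\le\eta n+1$. The $g_n$ vanish at $0$ and are $1/\eta$-Lipschitz. So any subsequence has a further subsequence along which they converge uniformly, say to $g$. The function $g\circ\omega^{-1}$ is continuous on $[0,2]$ and vanishes at $0$, so it is a uniform limit of odd polynomials. By \eqref{eq:quant}, there is an odd polynomial $p$ with $\E\|p(S)-D'\|_\infty\le\eta$ for large $n$ in this subsequence.

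Take $M_n$ from Proposition \ref{prop:key}. By equivariance, $\Pi M_n(G)=U\,\Pi M_n(S)V^t$. Also $\Pi M_n(S)$ commutes with all diagonal sign matrices, so it is diagonal, and its trace norm is at most $n$. Put $\Xi=\E\,\Pi M_n(S)$. By convexity, $d_n(\Xi)\le\E\|M_n(G)-\Pi M_n(G)\|_1=o(n)$. Since $\E\langle M_n(G),p(G)\rangle=\E\Tr(\Pi M_n(S)\,p(S))$, we have
\[ \Tr(\Xi D')\ge\E\|p(G)\|_\epsilon-2\eta n\ge e_n(D')-3\eta n\ge\Tr(\Delta D')-3\eta n. \]
Therefore $d_n^*(D)\ge d_n^*(D')\ge\Tr(\Delta D')-3\eta n-o(n)$, and $d_n(\Delta)\le(r+3)\eta n+o(n)$. As $\eta$ and the initial subsequence were arbitrary, the claim follows.

\emph{Step 2: removing the error.} Let $\tau=U\Delta V^t$ and fix $\eta>0$. With high probability $\tau=\tau_0+XY^t$, where $\tau_0\in\cC$ and $\|X\|_2^2=\|Y\|_2^2\le\eta^2n$. Let $N$ and $N'$ be the coordinate projections that delete the rows of $X$ and of $Y$, respectively, of squared norm above $\eta$. Each deletes at most $\eta n$ coordinates. Write
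\[ \tau=N\tau_0N'+NXY^tN'+(I-N)\tau+N\tau(I-N'). \]
The first term is in $\cC$, and the second has $\gamma_2$ norm at most $\eta$. Each row and column of $\tau$ has Euclidean norm at most $r$ and a rotation invariant law. By Lemma \ref{lem:conc}(i), with high probability they all have $\ell_4$ norm at most $Crn^{-1/4}$. By H\"older's inequality, the columns of the third term and the rows of the fourth then have Euclidean norm at most $Cr\eta^{1/4}$. Grothendieck's inequality gives $\|\tau\|_\pi\le1+K_G(\eta+2Cr\eta^{1/4})$, and $\eta$ is arbitrary.
\end{proof}

\section{Classical norm of a matrix of low rank}\label{sec:low}

Fix an odd $m$ and write $c_m=1/K_m$ for the maximum in the definition of $K_m$.

\subsection{Lower bound} The Bell functional is now a Hermite kernel evaluated at the rows of the singular vector matrices.

\begin{proposition}\label{prop:lowlower}
If $\rk(\Sigma)\ll n^{1/m}$ and $c>c_m$, then $\|U\Sigma V^t\|_\pi\ge\|\Sigma\|_1/(cn)$ with high probability.
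\end{proposition}

\begin{proof}
The set $\mathcal B_m$ is closed and convex, contains $0$, and does not contain $(c,0,\dots,0)$. So there are $a_1,a_3,\dots,a_m$ with $a_1c>1$ and $\sum_ja_jb_j\le1$ on $\mathcal B_m$.

Let $k=\rk(\Sigma)$ and regard $\Sigma$ as a $k\times k$ matrix. Let $X,Y$ be independent standard Gaussian $n\times k$ matrices. We may take
\[ T=X(X^tX)^{-1/2}\,\Sigma\,(Y^tY)^{-1/2}Y^t. \]
Let $\phi_j:\R^k\to\R^{d_j}$ list the orthonormal Hermite polynomials of degree $j$, so that $\phi_1$ is the identity and $d_j\le k^j$. The map $\phi=(\phi_1,\phi_3,\dots,\phi_m)$ has $d=o(n)$ components. Define
\[ A_{il}=\frac1{n^2}\sum_ja_j\langle\phi_j(X_i),\phi_j(Y_l)\rangle. \]

We first bound $\|A\|_\epsilon$. Consider the convex sets
\[ \mathcal Z_X=\Big\{\frac1n\sum_ix_i\phi(X_i):x\in[-1,1]^n\Big\},\qquad\mathcal Z=\big\{\E f(X_1)\phi(X_1):|f|\le1\big\}. \]
The set $\mathcal Z$ lies in the unit ball, and $f$ may be taken odd because $\phi$ is odd. Comparing support functions, the Hausdorff distance between the two sets is
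\[ \sup_{|v|\le1}\Big|\frac1n\sum_i|\langle v,\phi(X_i)\rangle|-\E|\langle v,\phi(X_1)\rangle|\Big|. \]
By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, its mean is at most $\frac4n\E|\sum_i\varepsilon_i\phi(X_i)|\le4\sqrt{d/n}\to0$. The same holds for $Y$. Now $\|A\|_\epsilon$ is the maximum of the bilinear form $\sum_ja_j\langle z_j,z_j'\rangle$ on $\mathcal Z_X\times\mathcal Z_Y$, and this form is at most $1$ on $\mathcal Z\times\mathcal Z$. Hence $\|A\|_\epsilon\le1+o(1)$ with high probability.

Next put $E_j(X)=\big(\frac1n\sum_i\phi_j(X_i)\otimes X_i\big)(X^tX/n)^{-1/2}$, a $d_j\times k$ matrix. Then
\[ \langle A,T\rangle=\frac1n\sum_ja_j\big\langle E_j(X)\sqrt\Sigma,\,E_j(Y)\sqrt\Sigma\big\rangle. \]
As $k=o(n)$, we have $\|X^tX/n-I\|_\infty\to0$ in probability. Since $E_1(X)=(X^tX/n)^{1/2}$, the term $j=1$ equals $(a_1+o(1))\|\Sigma\|_1/n$. For $j\ge3$, the tensors $\phi_j(X_i)\otimes X_i$ are independent and centered, with mean squared norm $d_j(k+2j)$. Let $\mathcal F=\{X^tX\ge nI/2\}$, an event of high probability. By symmetry among the columns of $X$,
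\[ \E\,\mathbf 1_{\mathcal F}\|E_j(X)\sqrt\Sigma\|_2^2=\frac{\|\Sigma\|_1}k\,\E\,\mathbf 1_{\mathcal F}\|E_j(X)\|_2^2\le\frac{2d_j(k+2j)}{kn}\|\Sigma\|_1=o(\|\Sigma\|_1). \]
Thus $\langle A,T\rangle=(a_1+o(1))\|\Sigma\|_1/n$ with high probability. As $a_1>1/c$, duality concludes the proof.
\end{proof}

\subsection{Upper bound} We use Gaussian rounding in the manner of Krivine; see \cite{NR}.

\begin{lemma}\label{lem:round}
Every $\tau\in\cQ$ satisfies $c_m\|\tau\|_\pi\le1+K_G\,\gamma_2(\tau^{\circ(m+2)})$.
\end{lemma}

\begin{proof}
Write $\tau_{il}=\langle u_i,v_l\rangle$ with unit vectors. Let $f,g:\R^k\to[-1,1]$ be odd, and let $\Gamma$ be a standard Gaussian matrix with $k$ rows. Then
\[ \big(\E f(\Gamma u_i)g(\Gamma v_l)\big)_{i,l}=\sum_{j\ \mathrm{odd}}b_j(f,g)\,\tau^{\circ j} \]
belongs to $\cC$. We have $\sum_j|b_j|\le1$, and $\|\tau^{\circ j}\|_\pi\le K_G\gamma_2(\tau^{\circ(m+2)})$ for $j\ge m+2$. So $\|\sum_{j\le m}b_j\tau^{\circ j}\|_\pi\le1+K_G\gamma_2(\tau^{\circ(m+2)})$. By convexity and continuity this holds for every $b\in\mathcal B_m$, and in particular for $(c_m,0,\dots,0)$.
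\end{proof}

\begin{proposition}\label{prop:lowupper}
If $\er(\Sigma)\gg n^{1/(m+2)}$, then $c_m\gap(U\Sigma V^t)\le1+o(1)$ with high probability.
\end{proposition}

\begin{proof}
Let $T=U\Sigma V^t$, $\tau=T/\gamma_2(T)$ and $j=m+2$. By Proposition \ref{prop:q}, with high probability every row of $T$ has squared norm at most $2\|\Sigma\|_\infty\|\Sigma\|_1/n$. So every row of $\tau$ has squared norm at most $2n/\er(\Sigma)$. The directions of the rows are uniformly distributed, and Lemma \ref{lem:conc}(i) gives, with high probability,
\[ \gamma_2(\tau^{\circ j})\le\max_i|\tau_i|_{2j}^j\le C\big(n/\er(\Sigma)\big)^{j/2}n^{(1-j)/2}=C\sqrt{n/\er(\Sigma)^j}\to0. \]
Now apply Lemma \ref{lem:round}.
\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{The gap between the two norms}

\begin{proof}[Proof of Theorem \ref{th:flat}]
Proposition \ref{prop:lower} gives the lower bound. Since $\kappa_n\le1$, it also shows that $\Delta=\Sigma/e_n^*(\Sigma)$ satisfies $\|\Delta\|_\infty\le n/\er(\Sigma)\le r$. Proposition \ref{prop:upper} gives the upper bound.
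\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
The inequality follows from Propositions \ref{prop:q} and \ref{prop:lower}. The equality for $O$ follows from Theorem \ref{th:flat}, since $\gamma_2(O)=1$ and $e_n^*(I)=1/\kappa_n$. Finally, $1/0.96824>1.0328$ and $1/0.96815<1.0329$, so Proposition \ref{prop:kappa} gives the numerical bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
The sequence $c_m$ is non-increasing by definition. The linear Hermite component of a function bounded by $1$ has norm at most $\sqrt{2/\pi}$, with equality for the sign function, so $c_1=2/\pi$. Apply Propositions \ref{prop:q} and \ref{prop:lowlower} to a projection $\Sigma$ of rank $\lceil\log^2n\rceil$. Since gaps never exceed $K_G$, this gives $c_m\ge1/K_G$. Conversely, apply Lemma \ref{lem:round} to $s\tau$ with $0<s<1$, and take the supremum over all $n$ and $\tau\in\cQ$. This gives $c_msK_G\le1+K_Gs^{m+2}$. Letting $m\to\infty$ and then $s\to1$ shows that $K_m\to K_G$.

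Item (i) follows from Propositions \ref{prop:q} and \ref{prop:lowlower}, and item (ii) is Proposition \ref{prop:lowupper}. Under the hypothesis of (iii), item (i) applies for every $m$.
\end{proof}

The scale $\log n$ in Theorem \ref{th:gap} cannot be lowered. Let $T=O+b(n/\log n)uv^t$, where $b\ge1$ and $u,v$ are uniform unit vectors, with $O,u,v$ independent. This matrix is bi-orthogonally invariant and $\er(T)\sim(\log n)/b$. Both norms of the rank one term equal $b(n/\log n)|u|_\infty|v|_\infty$, which tends to $2b$ in probability. So with high probability $\gap(T)\le(2b+K_G)/(2b-1)+o(1)$, and this is arbitrarily close to $1$ for large $b$.

\subsection{Gaussian correlations}

For a uniformly random direction in $\R^{n\times n}$, the functional $UV^t$ certifies a gap of only $1/\kappa_n+o(1)<1.0329$. Damping the small singular values does better.

\begin{corollary}\label{cor:gauss}
With high probability, $\gap(G)>1.04$.
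\end{corollary}

\begin{proof}
Let $D$ be diagonal with $\|D\|_\infty$ at most a constant smaller than $1$. For fixed sign vectors, $\xi=U^tx$ and $\zeta=V^ty$ are independent and uniform on $\sqrt nS^{n-1}$. The event $\langle\xi,D\zeta\rangle\ge(1-v)n$ says that the quadratic form $\frac12(|\xi|^2+|\zeta|^2)-\langle\xi,D\zeta\rangle$ is at most $vn$. Multiplying $\xi$ and $\zeta$ by factors in $[1-1/n,1]$ changes this form by $O(1)$. Comparing the volume of the resulting ellipsoid with that of the product of the two shells, we see that the event has probability at most $e^{o(n)}v^n\det(I-D^2)^{-1/2}$. A union bound gives, with high probability,
\begin{equation}\label{eq:ann}
\|UDV^t\|_\epsilon\le\Big(1-\tfrac14\det(I-D^2)^{1/(2n)}+o(1)\Big)n.
\end{equation}

Take $D=f(S)$ with $f(s)=s/(s+0.04)$. The density $\varrho(s)=\sqrt{4-s^2}/\pi$ satisfies $(2-s)/\pi\le\varrho\le2/\pi$, $\int s\varrho=8/(3\pi)$ and $\int\varrho\log s=-1/2$. Hence
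\[ \int sf\varrho\ge\frac8{3\pi}-0.04+\frac{0.04^2}\pi(2.04\log51-2)>0.8118. \]
Since $1-f^2\ge0.08/(s+0.08)$, we also have
\[ \int\varrho\log(1-f^2)\ge\log0.08+\frac12-\frac2\pi\big(2\log1.04+0.08\log26\big)>\log0.08+0.284. \]
By \eqref{eq:ann}, $\|UDV^t\|_\epsilon\le0.919\,n$ with high probability, so $\|G\|_\pi\ge0.8118/0.919$. By Proposition \ref{prop:q}, $\gamma_2(G)\to8/(3\pi)<0.8489$. The ratio of these two bounds exceeds $1.04$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Amb} A.~Ambainis et al., \emph{Quantum strategies are better than classical in almost any XOR game}, Proc. ICALP 2012.
\bibitem{AS} G.~Aubrun, S.~Szarek, \emph{Alice and Bob meet Banach}, Amer. Math. Soc., 2017.
\bibitem{BS} B.~Bhattacharya, S.~Sen, \emph{High temperature asymptotics of orthogonal mean-field spin glasses}, arXiv:1507.05067.
\bibitem{Cha} S.~Chatterjee, \emph{Disorder chaos and multiple valleys in spin glasses}, arXiv:0907.3381.
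\bibitem{CIM} H.-B.~Chen, V.~Issa, J.-C.~Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.
\bibitem{CS} W.-K.~Chen, A.~Sen, \emph{Asymptotics of norms of random rectangular matrices}, arXiv:2612.41302.
\bibitem{GJPV} C.~Gonz\'alez-Guill\'en, C.~H.~Jim\'enez, C.~Palazuelos, I.~Villanueva, \emph{Sampling quantum nonlocal correlations with high probability}, arXiv:1412.4010.
\bibitem{GLPV} C.~Gonz\'alez-Guill\'en, C.~Lancien, C.~Palazuelos, I.~Villanueva, \emph{Random quantum correlations are generically non-classical}, arXiv:1607.04203.
\bibitem{Han} P.~R.~Hansen, \emph{The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices}, arXiv:2612.47577.
\bibitem{LT} M.~Ledoux, M.~Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.
\bibitem{MM} E.~Meckes, M.~Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. 18 (2013).
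\bibitem{NR} A.~Naor, O.~Regev, \emph{Krivine schemes are optimal}, Proc. Amer. Math. Soc. 142 (2014).
\bibitem{OAI} OpenAI, \emph{All-temperature pressure for orthogonally invariant Ising spin glasses}, preprint, 2026, github.com/openai/math.
\bibitem{PP} G.~Parisi, M.~Potters, \emph{Mean-field equations for spin models with orthogonal interaction matrices}, arXiv:cond-mat/9503009.
\bibitem{RS} P.~Raghavendra, D.~Steurer, \emph{Towards computing the Grothendieck constant}, Proc. SODA 2009.
\bibitem{Ste} E.~M.~Stein, \emph{Topics in harmonic analysis related to the Littlewood--Paley theory}, Princeton Univ. Press, 1970.
\bibitem{Tal} M.~Talagrand, \emph{Mean field models for spin glasses, Volume I}, Springer, 2011.
\bibitem{Tsi} B.~S.~Tsirelson, \emph{Some results and problems on quantum Bell-type inequalities}, Hadronic J. Suppl. 8 (1993).
\end{thebibliography}

\end{document}
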